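\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title[Global Optimization by Optimal Stabilization: Exact Rates]{Non-Convex Global Optimization by Optimal Stabilization: Exact Rates and a Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous non-convex function $f$ can be minimized by following the optimal trajectories of a discounted control problem with running cost $\frac12|\dot y|^2+f(y)$. Huang, Kalise and Kouhkouh proved that optimal and quasi-optimal trajectories approach the set of global minimizers exponentially fast when $f-\min f$ lies locally between two multiples of the squared distance to this set. They asked whether this hypothesis can be relaxed. We show that uniform exponential convergence holds if and only if, on some sublevel set, $f-\min f$ dominates a multiple of the Agmon distance to the minimizers. We also determine the exact worst-case exponent in dimension at least two, for every relative optimality error, and the threshold on this error beyond which convergence fails. The exponent is always larger than the known one, and is twice as large for optimal trajectories. In the absence of an additive error, trajectories have finite length and converge to a single minimizer.
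\end{abstract}

\subjclass[2020]{90C26, 49L12, 37N35, 93D23}
\keywords{Global optimization, discounted optimal control, Hamilton--Jacobi--Bellman equation, Agmon distance, sharp convergence rate}

\maketitle

\section{Introduction}

We consider the problem of finding a global minimizer of a continuous function $f:\R^n\to\R$, which need not be convex or differentiable. The minimum is assumed to be attained. After subtracting a constant, we write
\[
\min_{\R^n}f=0,\qquad \M:=\{f=0\},\qquad d(x):=\operatorname{dist}(x,\M).
\]
Descent on $f$ itself can stop at any local minimizer. One remedy is to descend instead along a value function, which depends on the whole landscape.

\subsection*{The control formulation and the known rate}
For a discount factor $\lambda>0$, let
\begin{equation}\label{ocp}
u_\lambda(x):=\inf_{y(0)=x}\int_0^\infty\Big(\frac12|\dot y(s)|^2+f(y(s))\Big)e^{-\lambda s}\dd s .
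\end{equation}
Call a trajectory \emph{$(\eta,\varepsilon)$-optimal} if its cost-to-go at every time $t$ is at most $(1+\eta)u_\lambda(y(t))+\varepsilon$. For $c>0$, let
\[
p(c):=\tfrac12\big(\sqrt{\lambda^2+4c}-\lambda\big)
\]
be the positive root of $p(p+\lambda)=c$.

The main theorem of Huang, Kalise and Kouhkouh \cite[Theorem 4.7]{HKK} concerns a bounded objective that is bounded away from zero away from the compact set $\M$, and satisfies
\begin{equation}\label{pinch}
\tfrac{c_1}{2}\,d^2\le f\le\tfrac{c_2}{2}\,d^2\qquad\text{near }\M .
\end{equation}
With $K=c_1/p(c_2)$, $\lambda$ small and $\eta<1-\lambda/K$, it states that, after a transient time $\tau$,
\begin{equation}\label{old}
d(y(t))^2\lesssim e^{-\delta_0(t-\tau)}+\varepsilon,\qquad \delta_0=(1-\eta)K-\lambda .
\end{equation}
The proof goes through the inequality $Ku_\lambda\le f$. Two questions are left open in \cite[Section 7]{HKK}: what is the minimal condition on $f$ for this inequality, and can \eqref{pinch} be weakened without losing exponential convergence?

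\subsection*{Main results: the exact hypothesis and the exact exponent}
Both answers involve the Agmon distance to the minimizers,
\begin{equation}\label{agmon}
v(x):=\inf\Big\{\int_\xi\sqrt{2f}\dd s\;:\;\xi\text{ is a rectifiable curve from $x$ to }\M\Big\},
\end{equation}
where $\mathrm ds$ is arc length. Our condition, which does not involve $\lambda$, is that
\begin{equation}\label{Hintro}
f\ge\min\{\kappa v,\gamma\}\quad\text{on }\R^n,\qquad\text{for some }\kappa,\gamma>0 .
\end{equation}
We prove the following.
\begin{enumerate}
\item \emph{Convergence} (Theorem \ref{thm:main}, Corollary \ref{cor:D}). Take $K=\kappa$ under \eqref{Hintro}, or $K=c_1/p(c_2)$ in the setting of \eqref{pinch}, and put $a=K-\lambda$. For every $\eta<K/\lambda-1$, and under explicit smallness conditions on $\lambda$ and $\varepsilon$, estimate \eqref{old} holds with $\delta_0$ replaced by
\begin{equation}\label{delta}
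\delta=\delta(K,\lambda,\eta):=2a(1+\eta)-2\sqrt{a\eta\big((2+\eta)a+\lambda\big)} .
\end{equation}
One always has $\delta>\delta_0$, and $\delta=2\delta_0$ when $\eta=0$.
\item \emph{Necessity} (Theorem \ref{thm:equiv}). Condition \eqref{Hintro} is equivalent to uniform exponential decay, along optimal trajectories, of any one of three quantities: the value function, the remaining integral of $f$, and the remaining length of the path to $\M$. It is also equivalent to the validity of $Ku_\lambda\le f$ on a sublevel set of $f$, for some $K>\lambda>0$.
\item \emph{Optimality} (Theorem \ref{thm:sharp}). For $n\ge2$ and all $c_1,c_2,\lambda,\eta$, the exponent \eqref{delta} cannot be increased in the class \eqref{pinch}, and convergence can fail when $\eta>K/\lambda-1$.
\end{enumerate}

\subsection*{Contributions}
Besides these three statements, the analysis gives the following.
\begin{itemize}
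\item \textbf{Stronger convergence under fewer restrictions.} The objective and the set $\M$ may be unbounded, and $\tau$ is explicit. Any relative error $\eta$ is tolerated once $\lambda$ is small, whereas \eqref{old} needs $\eta<1$. If $\varepsilon=0$, the trajectory converges to one point of $\M$.
\item \textbf{The role of the upper bound in \eqref{pinch}.} It cannot simply be dropped. There is an objective with quadratic growth from below whose minimizer attracts no other optimal trajectory, for any $\lambda$ (Proposition \ref{prop:power}). It can be dropped for $C^2$ objectives with compact $\M$, and for semi-algebraic ones with finite $\M$. The asymptotic exponent of optimal trajectories is then at least $2p(c_1)$ (Corollary \ref{cor:tame}).
\item \textbf{Degenerate minima.} For continuous subanalytic objectives with compact $\M$ and a gap away from $\M$, optimal trajectories still converge to a single minimizer, at least at a polynomial rate (Corollary \ref{cor:poly}).
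\end{itemize}

\subsection*{Related work}
Bardi and Kouhkouh \cite{BK} used the undiscounted limit of \eqref{ocp}, an Eikonal equation solved by $v$, for global optimization. Practical stability for the discounted problem was obtained in \cite{HKK0}, and the rates of \cite{HKK} are the best we know of for it. Stochastic finite-horizon formulations are studied in \cite{LLTT,Qiu}.

The inequality $Ku_\lambda\le f$ comes from Gaitsgory, Gr\"une and Thatcher \cite{GGT}; see \cite{PBND} for discounted stability in discrete time. In model predictive control, a bound on the undiscounted value by a multiple of the stage cost is called cost controllability, and it is a standard sufficient condition for stability \cite{CGW}. Condition \eqref{Hintro} is the form that it takes here.

Up to scaling, \eqref{ocp} is also the weighted energy-dissipation functional. Rossi, Savar\'e, Segatti and Stefanelli \cite{RSSS} showed that $\sqrt{2(f-\lambda u_\lambda)}$ is an upper gradient of the value function and that minimizers are curves of maximal slope. We rely on this fact and reprove it in our setting. Our length estimates for optimal trajectories follow \L ojasiewicz's classical argument, as in \cite{BDL}. The passage from quadratic growth to a gradient inequality is due to Rebjock and Boumal \cite{RB} for $C^2$ functions, and to Drusvyatskiy and Ioffe \cite{DI} for semi-algebraic ones. For smooth Hamiltonians, exponential estimates for discounted flows near hyperbolic equilibria appear in \cite{Ni}.

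\subsection*{Organization}
\textbf{Section \ref{sec:setting}} fixes the setting. \textbf{Section \ref{sec:var}} proves the decay of the value function. \textbf{Section \ref{sec:path}} contains the main theorem, its converse and the extremal examples. \textbf{Section \ref{sec:classical}} compares \eqref{Hintro} with growth conditions and gradient inequalities, and \textbf{Section \ref{sec:concl}} concludes. The basic facts about \eqref{ocp} are proved in \textbf{Appendix \ref{app}}.

\section{The stabilization problem}\label{sec:setting}

The following assumption is in force throughout.
\begin{enumerate}[label=\textbf{(A0)}]
\item\label{A0} $f:\R^n\to[0,\infty)$ is continuous and $\M=\{f=0\}\neq\emptyset$.
\end{enumerate}
A \emph{trajectory} is a curve $y\in H^1_{\rm loc}([0,\infty);\R^n)$ with finite cost in \eqref{ocp}. Along a trajectory we write
\[
U(t):=u_\lambda(y(t)),\qquad J(t):=\int_t^\infty\Big(\frac12|\dot y(s)|^2+f(y(s))\Big)e^{-\lambda(s-t)}\dd s ,
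\]
so that $U\le J$.

\subsection{Preliminaries}

\begin{proposition}\label{prop:basic}
Let $\lambda>0$.
\begin{enumerate}[label=(\roman*)]
\item An optimal trajectory exists from every point, and its tails are optimal. Moreover $0\le\lambda u_\lambda\le f$, $\;u_\lambda\le v$, and $\{u_\lambda=0\}=\M$.
\item The function $u_\lambda$ is locally Lipschitz. With $g:=\sqrt{2(f-\lambda u_\lambda)}$,
\[
\limsup_{z\to x}\frac{|u_\lambda(z)-u_\lambda(x)|}{|z-x|}\le g(x)\qquad\forall\,x\in\R^n .
\]
\item Along any trajectory, $U$ and $J$ are locally absolutely continuous, and for a.a.\ $t$
\begin{equation}\label{JU}
J'=\lambda J-f(y)-\tfrac12|\dot y|^2,\qquad |U'|\le g(y)\,|\dot y| .
\end{equation}
Along an optimal trajectory, for a.a.\ $t$,
\begin{equation}\label{energy}
-U'=|\dot y|^2=2\big(f(y)-\lambda U\big).
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app}. Quasi-optimality is expressed as follows.
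\begin{enumerate}[label=\textbf{(C)}]
\item\label{C} The trajectory is $(\eta,\varepsilon)$-optimal for some $\eta,\varepsilon\ge0$, that is, $J(t)\le(1+\eta)U(t)+\varepsilon$ for all $t\ge0$.
\end{enumerate}

\begin{remark}
This setting contains that of \cite{HKK}, where $f$ is bounded and speeds are restricted by a constant larger than $\sqrt{2\sup f}$. By \eqref{energy}, the restriction changes neither $u_\lambda$ nor the optimal trajectories. Since $J$ and $U$ are continuous, Assumption (C) of \cite{HKK}, which has a time-dependent $\eta(\cdot)$, implies ours with $\eta=\|\eta(\cdot)\|_\infty$.
\end{remark}

\subsection{Structural assumptions}
Our hypothesis on the objective is \eqref{Hintro}.
\begin{enumerate}[label=\textbf{(H)}]
\item\label{H} There exist $\kappa,\gamma>0$ such that $f\ge\min\{\kappa v,\gamma\}$ on $\R^n$.
\end{enumerate}
For a fixed discount factor, the estimates use the following truncated form of Assumption (B) of \cite{HKK}.
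\begin{enumerate}[label=\textbf{(B$'$)}]
\item\label{B} There exist $K>\lambda$ and $\gamma>0$ such that $f\ge\min\{Ku_\lambda,\gamma\}$ on $\R^n$.
\end{enumerate}
Since $u_\lambda\le v$, Assumption \ref{H} implies \ref{B} with $K=\kappa$ for every $\lambda<\kappa$. For comparison with \cite{HKK}, we keep the names of two assumptions made there.
\begin{enumerate}[label=\textbf{(A3)}]
\item\label{A3} $\inf\{f(x):d(x)>r\}>0$ for every $r>0$.
\end{enumerate}
\begin{enumerate}[label=\textbf{(D)}]
\item\label{D} There exist $r>0$ and $0<c_1\le c_2$ such that $\frac{c_1}2d^2\le f\le\frac{c_2}2d^2$ on $\{d\le r\}$.
\end{enumerate}

\section{Variational convergence with the exact rate}\label{sec:var}

Let $(1+\eta)\lambda<K$ and $a:=K-\lambda$. The number $\delta$ in \eqref{delta} is the smaller root of
\begin{equation}\label{root}
(2a-\delta)^2=4a\eta(\lambda+\delta),\qquad\text{equivalently}\qquad(1+\eta)(\lambda+\delta)=K+\frac{\delta^2}{4a}.
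\end{equation}
In the first equation, the left side exceeds the right side at $\delta=0$ and does not exceed it at $\delta=2a$. Hence $0<\delta\le2a$. The second equation gives
\[
\delta>\frac K{1+\eta}-\lambda\ge(1-\eta)K-\lambda=\delta_0 .
\]
We also set
\[
A:=1+\sqrt{a\eta/(\lambda+\delta)} .
\]

For a starting point $x$, put $J_0:=(1+\eta)u_\lambda(x)+\varepsilon$. The conditions that we need on the parameters are
\begin{equation}\label{small}
(1+\eta)\lambda<K,\qquad \lambda J_0<\gamma,\qquad K^2\varepsilon<\gamma\big(K-(1+\eta)\lambda\big).
\end{equation}
They make the following constant $m$ positive, and the transient time is
\begin{equation}\label{tau}
\tau:=\frac{(J_0-\gamma/K)_+}{m},\qquad m:=\min\Big\{\gamma-\lambda J_0,\;\frac{\gamma-K\varepsilon}{1+\eta}-\frac{\lambda\gamma}K\Big\}.
\end{equation}

\begin{theorem}\label{thm:var}
Let $y$ be a trajectory starting from $x$. Suppose that \ref{B}, \ref{C} and \eqref{small} hold. Then $J(t)\le\gamma/K$ for $t\ge\tau$. Moreover, for all $t\ge\tau$ and $\beta\in(0,1]$,
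\begin{equation}\label{var}
U(t)\le J(t)\le e^{2\beta}\Big[A\,e^{-\delta(t-\tau)}\,U(\tau)+\frac2\beta\Big(1+\frac\lambda\delta\Big)\varepsilon\Big].
\end{equation}
In particular, if $\varepsilon=0$, then $J(t)\le Ae^{-\delta(t-\tau)}U(\tau)$.
\end{theorem}

The argument of \cite{HKK} discards the kinetic term in \eqref{JU}. To make use of it, we give the optimality gap $J-U$ a larger weight than $U$ in the Lyapunov function. A constant weight would produce the exponent \eqref{delta}, but with a coefficient of $\varepsilon$ that blows up as $\eta\to0$. We therefore let the weight depend on time.

\begin{proof}
\textit{Step 1. (The transient phase.)}
By \eqref{JU}, \ref{B} and \ref{C},
\[
J'\le\Psi(J),\qquad\Psi(z):=\max\Big\{\lambda z-\gamma,\;\lambda z-\frac{K(z-\varepsilon)}{1+\eta}\Big\}.
\]
The function $\Psi$ is Lipschitz, and $\Psi(\gamma/K)<0$ by \eqref{small}. Its first branch is increasing and its second is decreasing, so $\Psi\le-m$ on $[\gamma/K,J_0]$. Since $J(0)\le J_0$, comparison with the solution of $z'=\Psi(z)$, $z(0)=\max\{J_0,\gamma/K\}$, shows that $J\le\gamma/K$ on $[\tau,\infty)$. On this interval $KU\le\gamma$, and \ref{B} becomes
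\begin{equation}\label{PLu}
f(y)-\lambda U\ge aU .
\end{equation}

\textit{Step 2. (A family of Lyapunov functions.)}
Let $G:=J-U$, so that $0\le G\le\eta U+\varepsilon$. Let $\sigma_0:=1-\delta/(2a)\in[0,1)$. By \eqref{root},
\[
a\sigma_0^2=\eta(\lambda+\delta).
\]
Fix $T\ge\tau$ and a non-decreasing $C^1$ function $\sigma:[\tau,T]\to(0,1]$ with $\sigma\ge\sigma_0$. Set
\[
\theta:=1-\sigma,\qquad V:=U+G/\sigma\;\ge J .
\]
Since $\sigma'G\ge0$, we obtain from \eqref{JU}, Young's inequality and \eqref{PLu} that
\begin{align*}
\sigma V'\le J'-\theta U'
&\le\lambda J-f(y)-\tfrac12|\dot y|^2+\theta g(y)|\dot y|\\
&\le\lambda J-f(y)+\theta^2\big(f(y)-\lambda U\big)\\
&=\lambda G-(1-\theta^2)\big(f(y)-\lambda U\big)\;\le\;\lambda G-a(1-\theta^2)U .
\end{align*}
Add $2a\theta\sigma V=2a\theta(\sigma U+G)$ to both sides. Using $2a\theta\le\delta$ and $\sigma\ge\sigma_0$, we find
\begin{equation}\label{lyap}
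\sigma\,(V'+2a\theta V)\le(\lambda+2a\theta)G-a\sigma^2U\le(\lambda+\delta)(G-\eta U)\le(\lambda+\delta)\varepsilon .
\end{equation}

\textit{Step 3. (Choice of the weight.)}
Take
\[
\sigma(t):=\sigma_0+(1-\sigma_0)E(t),\qquad E(t):=\beta e^{-\delta(T-t)/2}.
\]
Then $E\le\sigma\le1$ and $2a\theta=\delta(1-E)$, so $\int_t^T2a\theta\ge\delta(T-t)-2\beta$. Gr\"onwall's inequality applied to \eqref{lyap} gives
\[
V(T)\le e^{2\beta}\Big[e^{-\delta(T-\tau)}V(\tau)+\frac{(\lambda+\delta)\varepsilon}{\beta}\int_\tau^Te^{-\delta(T-t)/2}\dd t\Big].
\]
If $\eta>0$, then $1+\eta/\sigma_0=A$. Thus, for every $\eta\ge0$,
\[
V(\tau)\le A\,U(\tau)+\varepsilon\beta^{-1}e^{\delta(T-\tau)/2}.
\]
With $\omega:=e^{-\delta(T-\tau)/2}$, the terms containing $\varepsilon$ in the bracket add up to at most
\[
\frac\varepsilon\beta\Big[\omega+2\Big(1+\frac\lambda\delta\Big)(1-\omega)\Big]\le\frac{2\varepsilon}\beta\Big(1+\frac\lambda\delta\Big).
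\]
This proves \eqref{var} at time $T$. If $\varepsilon=0$, let $\beta\to0$.
\end{proof}

\section{Pathwise convergence, necessity and optimality}\label{sec:path}

\subsection{Exponential convergence to a global minimizer}
We first show that the value function controls the distance to $\M$, without any growth assumption.

\begin{lemma}\label{lem:dist}
Suppose that \ref{B} holds and $u_\lambda(x)\le\gamma/K$. Then
\[
d(x)^2\le\frac2a\,u_\lambda(x)\qquad\text{and}\qquad v(x)\le\sqrt{K/a}\;u_\lambda(x).
\]
\end{lemma}

\begin{proof}
Let $y$ be optimal from $x$. By \eqref{energy}, $U$ is non-increasing, so $f(y)\ge KU$ at all times. Hence
\[
-U'=|\dot y|^2\ge\frac{2a}Kf(y)\ge2aU .
\]
It follows that $U\to0$, and that $|\dot y|\le-U'/\sqrt{2aU}$ as long as $U>0$. If $U$ reaches zero, $y$ is constant afterwards. So $y$ has length at most $\sqrt{2u_\lambda(x)/a}$ and its limit lies in $\M$, which gives the first bound. Using this curve in \eqref{agmon}, we get
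\[
v(x)\le\sqrt{K/a}\int_0^\infty|\dot y|^2\dd t=\sqrt{K/a}\;u_\lambda(x).\qedhere
\]
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $y$ be a trajectory starting from $x\in\R^n$. Assume that:
\begin{enumerate}[label=-]
\item either \ref{H} holds and $K:=\kappa$, or \ref{B} holds;
\item \ref{C} holds, and the parameters satisfy \eqref{small}.
\end{enumerate}
Let $\delta$ and $\tau$ be given by \eqref{delta} and \eqref{tau}. Then, for all $t\ge\tau$ and $\beta\in(0,1]$,
\begin{equation}\label{main1}
d(y(t))^2\le\frac{2e^{2\beta}}a\Big[A\,e^{-\delta(t-\tau)}\,u_\lambda(y(\tau))+\frac2\beta\Big(1+\frac\lambda\delta\Big)\varepsilon\Big].
\end{equation}
If $\varepsilon=0$, then $y$ has finite length and converges to a point $y_\infty\in\M$. In this case, for all $t\ge\tau$,
\begin{equation}\label{main2}
\frac\delta4\Big(\int_t^\infty|\dot y|\dd s\Big)^2+\int_t^\infty f(y)\dd s\le2A\Big(1+\frac\lambda\delta\Big)e^{-\delta(t-\tau)}\,u_\lambda(y(\tau)).
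\end{equation}
\end{theorem}

Under \ref{H} we have $J_0\le(1+\eta)v(x)+\varepsilon$. So for \emph{every} $x$, \emph{every} $\eta\ge0$ and every $\varepsilon<\gamma/\kappa$, condition \eqref{small} holds for all $\lambda$ below an explicit threshold.

\begin{proof}
In both cases \ref{B} holds, and \eqref{main1} follows from Theorem \ref{thm:var} and Lemma \ref{lem:dist}. Let $\varepsilon=0$ and $N:=Ae^{-\delta(t-\tau)}U(\tau)$, so that $J(s)\le Ne^{-\delta(s-t)}$ for $s\ge t$. By \eqref{JU} and an integration by parts,
\begin{align*}
\int_t^\infty e^{\delta(s-t)/2}\Big(\frac12|\dot y|^2+f(y)\Big)\dd s
&=J(t)+\Big(\lambda+\frac\delta2\Big)\int_t^\infty e^{\delta(s-t)/2}J(s)\dd s\\
&\le2\Big(1+\frac\lambda\delta\Big)N .
\end{align*}
The Cauchy--Schwarz inequality gives $\big(\int_t^\infty|\dot y|\big)^2\le\frac2\delta\int_t^\infty e^{\delta(s-t)/2}|\dot y|^2$, and \eqref{main2} follows. Thus $y$ has a limit, and $f$ vanishes there because $f(y)$ is integrable.
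\end{proof}

\begin{remark}[Pointwise objective convergence]
Suppose that $|f(x)-f(z)|\le L|x-z|^\nu$ for all $x,z$. Then $f\ge f(x)/2$ on the ball of radius $(f(x)/2L)^{1/\nu}$ about $x$, so $v(x)\ge f(x)^{1/2}(f(x)/2L)^{1/\nu}$. Lemma \ref{lem:dist} yields $f(y(t))\le C\,U(t)^{2\nu/(2+\nu)}$ for $t\ge\tau$. For optimal trajectories the resulting exponent is $\frac{4\nu}{2+\nu}(K-\lambda)$, compared with $\frac{\nu}{1+\nu}(K-\lambda)$ in \cite[Corollary 3.4]{HKK}.
\end{remark}

\subsection{The case of two-sided quadratic growth}
We specialize to the hypotheses of \cite[Theorem 4.7]{HKK}, and write $p_i:=p(c_i)$.

\begin{corollary}\label{cor:D}
Suppose that \ref{A3} and \ref{D} hold, and that $K:=c_1/p_2>\lambda$. Then \ref{B} holds with
\[
\gamma:=\min\Big\{\inf_{\{d>r\}}f,\;\tfrac12aKr^2\Big\}.
\]
If \ref{C} and \eqref{small} hold, then for all $t\ge\tau$ and $\beta\in(0,1]$,
\[
\frac2{c_2}f(y(t))\le d(y(t))^2\le e^{2\beta}\Big[A\,\frac{p_2}{p_1}\,e^{-\delta(t-\tau)}d(y(\tau))^2+\frac4{\beta p_1}\Big(1+\frac\lambda\delta\Big)\varepsilon\Big].
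\]
In particular, an optimal trajectory with $\lambda u_\lambda(x)<\gamma$ satisfies, for a.a.\ $t\ge\tau$,
\[
\frac1{c_2}|\dot y(t)|^2\le d(y(t))^2\le\frac{p_2}{p_1}\,e^{-2(K-\lambda)(t-\tau)}d(y(\tau))^2 .
\]
\end{corollary}

The last estimate has the prefactor of \cite[Corollary 4.8]{HKK} and twice its exponent. As $\lambda\to0$, both $K$ and $\gamma$ have positive limits. So \eqref{small} again holds for any $x$ and $\eta$ once $\varepsilon$ and $\lambda$ are small. Smallness of $\varepsilon$ is also used in \cite{HKK}, through Theorem 4.1 there.

\begin{proof}
We use the Riccati comparison of \cite[Lemma 4.2]{HKK}. Let $d(x)\le r$, and let $z\in\M$ be nearest to $x$. The trajectory $z+e^{-p_2t}(x-z)$ gives
\[
u_\lambda(x)\le\frac{p_2^2+c_2}{2(\lambda+2p_2)}\,d(x)^2=\frac{p_2}2\,d(x)^2\le\frac{f(x)}K .
\]
If $d(x)>r$, then $f(x)\ge\gamma$. This proves \ref{B}.

Next let $u_\lambda(x)\le\gamma/K$, let $y^*$ be optimal from $x$, and put $\rho:=d(y^*)$. By Lemma \ref{lem:dist} and the choice of $\gamma$, we have $\rho\le r$ at all times. Therefore
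\[
\tfrac12|\dot y^*|^2+f(y^*)\ge\tfrac12\dot\rho^2+\tfrac{c_1}2\rho^2=\tfrac12(\dot\rho+p_1\rho)^2-e^{\lambda t}\frac{\mathrm d}{\mathrm dt}\Big(e^{-\lambda t}\,\frac{p_1}2\rho^2\Big).
\]
Integrating against $e^{-\lambda t}$ gives $u_\lambda(x)\ge\frac{p_1}2d(x)^2$. We have shown that
\[
d\le r\quad\text{and}\quad\tfrac{p_1}2d^2\le u_\lambda\le\tfrac{p_2}2d^2\qquad\text{on }\{u_\lambda\le\gamma/K\}.
\]
The estimates now follow from Theorem \ref{thm:var}, Assumption \ref{D}, and the bound $|\dot y|^2\le2f(y)$ contained in \eqref{energy}.
\end{proof}

\subsection{Necessity of the hypothesis}

\begin{theorem}\label{thm:equiv}
Under \ref{A0} alone, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Assumption \ref{H} holds.
\item Assumption \ref{B} holds for some $\lambda>0$.
\item For some $\lambda,\gamma,C,\omega>0$, every optimal trajectory from every $x\in\{f<\gamma\}$ satisfies
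\[
u_\lambda(y(t))\le Ce^{-\omega t}u_\lambda(x)\qquad\forall\,t\ge0 .
\]
\item For some $\lambda,\gamma,C,\omega>0$, every such trajectory satisfies
\[
\int_t^\infty f(y)\dd s\le Ce^{-\omega t}f(x)\qquad\forall\,t\ge0 .
\]
\item For some $\lambda,\gamma,C,\omega>0$, every such trajectory converges to a point of $\M$, and
\[
\Big(\int_t^\infty|\dot y|\dd s\Big)^2\le Ce^{-\omega t}f(x)\qquad\forall\,t\ge0 .
\]
\end{enumerate}
In that case (b)--(e) hold for all sufficiently small $\lambda$. Moreover, it suffices to require the inequality in (d) or in (e) at $t=0$.
\end{theorem}

\begin{proof}
Statement (a) implies \ref{B} for every $\lambda<\kappa$. Suppose that \ref{B} holds for a given $\lambda$. If $f(x)<\lambda\gamma/K$, then $u_\lambda(x)<\gamma/K$, so $\tau=0$ for optimal trajectories. Theorems \ref{thm:var} and \ref{thm:main}, together with $u_\lambda\le f/\lambda$, give (c), (d) and (e).

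Write (d$_0$) and (e$_0$) for the statements with the inequalities required only at $t=0$. It remains to prove (c)$\Rightarrow$(d$_0$)$\Rightarrow$(e$_0$)$\Rightarrow$(a).

\textit{(c)$\Rightarrow$(d$_0$).} By \eqref{energy}, $f(y)\le\lambda U-U'$. Hence
\[
\int_0^\infty f(y)\dd t\le\Big(1+\frac{\lambda C}\omega\Big)u_\lambda(x)\le\Big(\frac1\lambda+\frac C\omega\Big)f(x).
\]

\textit{(d$_0$)$\Rightarrow$(e$_0$).} Let $F(t):=\int_t^\infty f(y)\dd s$. We claim that $F(t)\le Cf(y(t))$ for all $t$. If $f(y(t))<\gamma$, this is (d$_0$) for the tail of $y$. Otherwise it follows from $F(t)\le F(0)\le C\gamma$. Thus $F'\le-F/C$. Since $|\dot y|^2\le2f(y)$,
\[
\int_k^{k+1}|\dot y|\dd t\le\sqrt{2F(k)}\le\sqrt{2Cf(x)}\;e^{-k/(2C)},\qquad k=0,1,\dots
\]
Summing over $k$ bounds the length by a multiple of $\sqrt{f(x)}$. The limit point lies in $\M$ because $F(0)<\infty$.

\textit{(e$_0$)$\Rightarrow$(a).} Let $f(x)<\gamma$. Since $\lambda U\le\lambda u_\lambda(x)\le f(x)$, identity \eqref{energy} gives $\sqrt{2f(y)}\le|\dot y|+\sqrt{2f(x)}$ and $\int_0^\infty|\dot y|^2\le u_\lambda(x)$. Therefore
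\[
v(x)\le\int_0^\infty\sqrt{2f(y)}\,|\dot y|\dd t\le u_\lambda(x)+\sqrt{2f(x)}\int_0^\infty|\dot y|\dd t\le\Big(\frac1\lambda+\sqrt{2C}\Big)f(x).\qedhere
\]
\end{proof}

\begin{remark}[The untruncated inequality]
The inequality $Ku_\lambda\le f$ holds on all of $\R^n$ for some $K>\lambda>0$ if and only if $\kappa v\le f$ on $\R^n$ for some $\kappa>0$. One direction follows from $u_\lambda\le v$. For the other, Lemma \ref{lem:dist} applies with every $\gamma$ and gives $\kappa=\sqrt{aK}$. It also gives $f\ge\frac12aKd^2$ everywhere. The truncation in \ref{B} is therefore unavoidable when $f$ is bounded and $\M$ is compact.
\end{remark}

\begin{remark}[The distance estimate alone]\label{rem:dist}
Suppose that $d(y(t))\le Ce^{-\omega t}d(x)$ for all optimal trajectories with $d(x)$ small. Choose $T>0$ with $Ce^{-\omega T}\le\frac12$. By \eqref{energy},
\[
\tfrac12d(x)\le\int_0^T|\dot y|\dd t\le\sqrt{Tu_\lambda(x)}\le\sqrt{Tf(x)/\lambda},
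\]
so the lower bound in \ref{D} holds. If $f$ satisfies \ref{A3} and the upper bound in \ref{D}, then Corollary \ref{cor:D} and Theorem \ref{thm:equiv} show that this distance estimate also implies \ref{H}.
\end{remark}

\subsection{Optimality of the exponent and of the threshold}
The extremal objectives have a narrow valley along a logarithmic spiral. Outside the valley $f$ is close to $\frac{c_2}2|x|^2$, and at its bottom $f$ is close to $\frac{c_1}2|x|^2$.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$, $0<c_1\le c_2$, $\lambda>0$, $\eta\ge0$ and $K=c_1/p_2$. Let $\mathcal F$ be the class of bounded continuous objectives with $\M=\{0\}$ that satisfy \ref{A3}, satisfy \ref{D} with these constants, and are $C^{1,1}$ near $0$.
\begin{enumerate}[label=(\roman*)]
\item If $(1+\eta)\lambda<K$ and $\omega>\delta(K,\lambda,\eta)$, then some $f\in\mathcal F$ has $(\eta,0)$-optimal trajectories, starting arbitrarily close to $0$, with
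\[
|y(t)|^2\ge e^{-\omega t}|y(0)|^2>0\qquad\forall\,t\ge0 .
\]
\item If $(1+\eta)\lambda>K$, then for some $f\in\mathcal F$ there are points $x\ne0$, arbitrarily close to $0$, at which the constant trajectory is $(\eta,0)$-optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume first that $c_1<c_2$, so that $K<c_2/p_2=\lambda+p_2$.

\textit{Step 1. (Parameters.)}
Choose $K'\ge\lambda$ with $K<K'<\lambda+p_2$, as follows. In case (i), take $K'$ so close to $K$ that $\delta':=\delta(K',\lambda,\eta)<\omega$. In case (ii), take $K'\le(1+\eta)\lambda$. This is achieved by $K'=\lambda$ if $K<\lambda$, and by $K'$ close to $K$ otherwise.

Put $a':=K'-\lambda$, and choose $P$ with $\max\{a',c_1/K'\}<P<p_2$. Then
\begin{equation}\label{room}
c_1<P(\lambda+a')<P(\lambda+P)<c_2 .
\end{equation}
If $a'>0$, let $j=1$ and $b=\sqrt{P/a'-1}$. If $a'=0$, let $j=0$ and $b=1$. In both cases the polynomial $Q(s):=(P+bs)^2+j^2s^2$ is minimal at $s_*:=-Pb/(j^2+b^2)<0$, and
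\[
Q(s_*)=\frac{P^2j^2}{j^2+b^2}=Pa',\qquad Q(0)=P^2 .
\]

\textit{Step 2. (The objective.)}
Given $\zeta>0$, choose a smooth $2\pi$-periodic function $\chi$ with
\[
\chi(0)=0,\qquad\chi'(0)=s_*,\qquad s_*\le\chi'\le\zeta,\qquad|\chi|\le\zeta .
\]
For instance, let $\chi'$ be a small positive constant plus a narrow negative bump at $0$, with mean zero. In polar coordinates $(\rho,\vartheta)$ on $\R^2$, define
\[
\psi:=j\vartheta+b\log\rho,\qquad w:=\rho^2\Big(\frac P2+\chi(\psi)\Big),\qquad F:=\lambda w+\frac12|Dw|^2,
\]
with $w(0)=F(0)=0$. Since $Dw=\rho\,\big[(P+2\chi+b\chi')e_\rho+j\chi'e_\vartheta\big]$, we have
\[
2F/\rho^2=\lambda P+Q(\chi'(\psi))+O(\zeta),\qquad Pa'\le Q(\chi'(\psi))\le P^2+O(\zeta).
\]
By \eqref{room}, we can fix $\zeta<P/4$ so small that $\frac{c_1}2\rho^2\le F\le\frac{c_2}2\rho^2$. Both $w$ and $F$ equal $\rho^2$ times a smooth periodic function of $\psi$. Their second derivatives are therefore bounded on $\R^2\setminus\{0\}$, and both are $C^{1,1}$. On the set $\Gamma:=\{\psi\in2\pi\mathbb Z\}$, which accumulates at $0$, we have exactly
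\begin{equation}\label{valley}
w=\tfrac P2\rho^2,\qquad F=K'w .
\end{equation}
If $n>2$, add $\frac{p_1}2|x''|^2$ to $w$, where $x''$ denotes the remaining coordinates. This adds $\frac{c_1}2|x''|^2$ to $F$, and we regard $\Gamma$ as a subset of $\{x''=0\}$. Finally, let $f:=\min\{F,1\}\in\mathcal F$.

\textit{Step 3. (A lower bound for the value function.)}
Choose $h\in(0,1/\lambda]$ with $F\le1$ on $\{w\le h\}$, and put $\hat w:=\min\{w,h\}$. Along any trajectory, for a.a.\ $t$,
\[
\lambda\hat w(y)-\frac{\mathrm d}{\mathrm dt}\hat w(y)\le\frac12|\dot y|^2+f(y).
\]
Where $w(y)<h$, this is Young's inequality. Where $w(y)\ge h$, the derivative vanishes almost everywhere and $f(y)\ge\lambda h$. Integrating against $e^{-\lambda t}$ gives $u_\lambda\ge\hat w$.

\textit{Step 4. (The trajectories.)}
In case (ii), let $x\in\Gamma\cap\{w<h\}$. By \eqref{valley}, the constant trajectory has $J=K'w(x)/\lambda\le(1+\eta)u_\lambda(x)$.

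In case (i), we have $a'>0$ and $\Gamma$ is the spiral $\vartheta=-b\log\rho$. Let $y$ move on it with $\rho(t)=\rho_0e^{-\delta't/2}$, where $P\rho_0^2/2<h$. Then
\[
\frac12|\dot y|^2=\frac{1+b^2}2\,\dot\rho^2=\frac{\delta'^2}{4a'}\,w(y).
\]
By \eqref{valley} and \eqref{root}, the running cost equals $(1+\eta)(\lambda+\delta')w(y)$. Since $w(y(t))=e^{-\delta't}w(y(0))$, we obtain
\[
J(t)=(1+\eta)w(y(t))\le(1+\eta)U(t).
\]
So $y$ is $(\eta,0)$-optimal, and $|y(t)|^2=e^{-\delta't}|y(0)|^2$.

If $c_1=c_2$, Steps 3 and 4 apply with $w=\frac{p_2}2|x|^2$, $K'=K$, $P=a'=p_2$ and $b=0$, the set $\Gamma$ being a ray.
\end{proof}

\begin{remark}
These objectives satisfy $v\le\frac12\sqrt{c_2}\,|x|^2$, and hence \ref{H} with $\kappa=c_1/\sqrt{c_2}$. If $c_2\to\infty$ with $\kappa$ fixed, then $c_1/p_2\to\kappa$. So the exponent $\delta(\kappa,\lambda,\eta)$ and the threshold $\kappa/\lambda-1$ of Theorem \ref{thm:main} are also optimal in the class \ref{H}.
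\end{remark}

\section{Connections with growth conditions and gradient inequalities}\label{sec:classical}

\subsection{Growth conditions}
Assumption \ref{H} depends only on the order of magnitude of $f$. Indeed, if $\hat f$ is continuous and $cf\le\hat f\le Cf$ with $c>0$, its Agmon distance is at most $\sqrt C\,v$, so \ref{H} passes from $f$ to $\hat f$. For example, $f(x)=|x_1|+x_2^2$ satisfies $v\le|x|\sqrt{2f}\le\sqrt2f$ on $\{f<1\}$. Every continuous function comparable to it is covered by Theorem \ref{thm:main}, however many local minima it has. None of these functions satisfies \ref{D}, or the linear growth condition $f\ge c\,d$ that is also considered in \cite{HKK}.

For bounds by powers of the distance, the admissible range is as follows.

\begin{proposition}\label{prop:power}
Let $0<q_2\le q_1$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that \ref{A3} holds and that $c\,d^{q_1}\le f\le C\,d^{q_2}$ on $\{d\le r\}$, with $c,C,r>0$. If $q_1\le1+q_2/2$, then \ref{H} holds.
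\item If $q_1>1+q_2/2$ and $q_1>q_2$, let
\[
f(x):=\min\big\{1,\;|x|^{q_1}+|x|^{q_2}\sin^2(\log|x|)\big\},\qquad f(0):=0 .
\]
Then, for every $\lambda>0$, every optimal trajectory with $y(0)\ne0$ satisfies $\inf_t|y(t)|>0$.
\end{enumerate}
\end{proposition}

With $q_1=2$ and $1<q_2<2$, the objective in (ii) is $C^1$ near its minimizer and satisfies every assumption on $f$ in \cite[Theorem 4.7]{HKK} except the upper bound in \ref{D}.

\begin{proof}
(i) On $\{d\le r\}$, the segment to a nearest minimizer gives $v\le\sqrt{2C}\,d^{1+q_2/2}$, which is at most a multiple of $f$. Outside this set, use \ref{A3}.

(ii) Suppose that $\inf|y|=0$, and let $r_k:=e^{-k\pi}$. For large $k$, let $t_k$ be the first time at which $|y|=r_k$. For $t\ge t_k$ we have $\lambda U(t)\le f(y(t_k))=r_k^{q_1}$. Between $t_k$ and $t_{k+1}$, the trajectory crosses the shell $e^{-3\pi/4}r_k\le|x|\le e^{-\pi/4}r_k$, on which $f\ge c\,r_k^{q_2}$. Since $q_1>q_2$, identity \eqref{energy} shows that its speed there is at least $c'r_k^{q_2/2}$ for large $k$. Hence
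\[
r_k^{q_1}/\lambda\ge U(t_k)\ge\int_{t_k}^{t_{k+1}}|\dot y|^2\dd t\ge c''r_k^{1+q_2/2},
\]
with positive constants independent of $k$. This is impossible as $k\to\infty$.
\end{proof}

\subsection{\L ojasiewicz inequalities}
Let
\[
|\nabla f|(x):=\limsup_{z\to x}\frac{(f(x)-f(z))_+}{|x-z|}\in[0,\infty]
\]
be the descending slope. A gradient inequality for $f$ passes to the value function, for every discount factor.

\begin{proposition}\label{prop:KL}
Let $q\in[1,2)$ and $\mu,\gamma>0$, and suppose that
\begin{equation}\label{KL}
|\nabla f|^2\ge2\mu f^q\qquad\text{on }\{f<\gamma\}.
\end{equation}
Then for every $\lambda>0$ there is $k>0$ such that $f\ge\min\{\lambda u_\lambda+ku_\lambda^q,\gamma\}$. In the Polyak--\L ojasiewicz case $q=1$ one can take $k=p(\mu)$, so that \ref{B} holds with $K=\lambda+p(\mu)$.
\end{proposition}

\begin{proof}
Choose $k>0$ such that
\[
\mu(\lambda+ks^{q-1})^q\ge k(\lambda+kqs^{q-1})^2\qquad\text{for }0<s\le\gamma/\lambda .
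\]
Every small $k$ works, and $k=p(\mu)$ works if $q=1$. Let $\Phi(s):=\lambda s+ks^q$ and $w:=\Phi^{-1}(f)\le f/\lambda$. On $\{f<\gamma\}$ we have
\begin{equation}\label{super}
\frac12|\nabla w|^2=\frac{|\nabla f|^2}{2\Phi'(w)^2}\ge\frac{\mu\Phi(w)^q}{\Phi'(w)^2}\ge kw^q=f-\lambda w .
\end{equation}
It suffices to prove that $u_\lambda\le w$ on this set.

Fix $x_0$ with $f(x_0)<\gamma$, and let $\zeta>0$. On the closed set $\Omega:=\{f\le f(x_0)\}$ the function $u_\lambda$ is bounded. So $u_\lambda-w-\zeta|\cdot-x_0|$ attains its maximum over $\Omega$ at some point $x$. Every $z$ with $w(z)<w(x)$ lies in $\Omega$, and therefore satisfies
\[
w(x)-w(z)\le u_\lambda(x)-u_\lambda(z)+\zeta|x-z| .
\]
By Proposition \ref{prop:basic}(ii), $|\nabla w|(x)\le g(x)+\zeta$. Inserting this in \eqref{super} and using $g(x)\le\sqrt{2\gamma}$, we get
\[
\lambda(u_\lambda-w)(x_0)\le\lambda(u_\lambda-w)(x)\le\zeta\sqrt{2\gamma}+\zeta^2/2 .
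\]
Now let $\zeta\to0$.
\end{proof}

\subsection{Smooth and tame objectives}

\begin{corollary}\label{cor:tame}
Suppose that \ref{A3} and the lower bound in \ref{D} hold, together with one of the following:
\begin{enumerate}[label=(\roman*)]
\item $\M$ is compact and $f$ is $C^2$ near $\M$;
\item $\M$ is finite and $f$ is semi-algebraic near $\M$.
\end{enumerate}
Then \ref{H} holds. For every $x$ and all sufficiently small $\lambda$, each optimal trajectory from $x$ converges to a point $y_\infty\in\M$, and
\[
|y(t)-y_\infty|^2=O(e^{-\omega t})\qquad\text{for every }\omega<2p(c_1).
\]
\end{corollary}

As $\lambda\to0$, the exponent $2p(c_1)$ tends to $2\sqrt{c_1}$, while the exponent in \eqref{old} with $\eta=0$ tends to $c_1/\sqrt{c_2}$. If $c_1<c_2$, then $2p(c_1)>2(c_1/p_2-\lambda)$. So, by Theorem \ref{thm:sharp}, $C^2$ cannot be replaced by $C^{1,1}$ in the estimate for the exponent.

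\begin{proof}
We claim that $|\nabla f|^2\ge2\mu f$ near $\M$, for every $\mu\in(0,c_1)$. This is essentially contained in \cite{RB} and \cite{DI}. We give the short arguments in order to track the constant.

(i) Let $z\in\M$ be nearest to $x$. Since $f(z)=0$ and $Df(z)=0$, Taylor's formula gives
\[
Df(x)\cdot(x-z)=2f(x)+o(d(x)^2)=(2+o(1))f(x),
\]
uniformly as $d(x)\to0$. As $d\le\sqrt{2f/c_1}$, we get $|Df|\ge(1-o(1))\sqrt{2c_1f}$.

(ii) Otherwise the semi-algebraic set $\{|\nabla f|^2<2\mu f\}$ accumulates at some $z\in\M$. By the curve selection and monotonicity theorems \cite{vdDM}, it contains a semi-algebraic arc $\xi(\rho)$, $0<\rho<\rho_0$, such that $|\xi(\rho)-z|=\rho$ and both $\xi$ and $\varphi:=f\circ\xi$ are $C^1$. Each component of $\xi'$ has a limit at $0$, and by l'H\^opital's rule $\lim\xi'=\lim(\xi-z)/\rho$. Thus $|\xi'|\to1$. Now
\[
|\varphi'|\le|\nabla f|(\xi)\,|\xi'|\le\sqrt{2\mu\varphi}\,|\xi'| .
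\]
Integrating, $2\varphi(\rho)\le(\mu+o(1))\rho^2$. This contradicts the lower bound in \ref{D}, and proves the claim.

By \ref{A3} and Proposition \ref{prop:KL}, Assumption \ref{B} holds for every $\lambda$, with $K=\lambda+p(\mu)$ and some $\gamma=\gamma(\mu)$. Theorem \ref{thm:equiv} gives \ref{H}. For small $\lambda$, Theorem \ref{thm:main} then shows that $y$ converges and $U\to0$. For each $\mu<c_1$, apply \eqref{main2} with $K=\lambda+p(\mu)$ to a sufficiently late tail of $y$.
\end{proof}

When quadratic growth fails, Proposition \ref{prop:KL} still gives a rate.

\begin{corollary}\label{cor:poly}
Suppose that \ref{A3} holds, $\M$ is compact, and $f$ is subanalytic (for instance real-analytic or semi-algebraic). Then there exist $\gamma>0$ and $q\in(1,2)$ with the following property. Whenever $\lambda v(x)<\gamma$, each optimal trajectory from $x$ has finite length and converges to a point $y_\infty\in\M$, with
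\[
u_\lambda(y(t))=O\big(t^{-\frac1{q-1}}\big),\qquad|y(t)-y_\infty|=O\big(t^{-\frac{2-q}{2(q-1)}}\big).
\]
\end{corollary}

\begin{proof}
Let $\partial f$ be the limiting subdifferential. By \cite[Theorem 3.1]{BDL}, each point of $\M$ has a neighborhood in which $f^{\theta}\le C\operatorname{dist}(0,\partial f)$ wherever $f>0$, for some $\theta\in[0,1)$ and $C>0$. Moreover, $\operatorname{dist}(0,\partial f)\le|\nabla f|$. Indeed, if $|\nabla f|(z)<s$, then $z$ is a local minimizer of $f+s|\cdot-z|$, and the sum rule \cite[Corollary 10.9]{RW} gives a subgradient of norm at most $s$. Compactness and \ref{A3} therefore yield \eqref{KL} for some $q\in(1,2)$ and $\mu,\gamma>0$.

Let $x\notin\M$ and $\lambda v(x)<\gamma$. Since $U\le v(x)$, Proposition \ref{prop:KL} and \eqref{energy} give
\[
-U'=|\dot y|^2\ge2\min\{kU^q,\;\gamma-\lambda v(x)\}\ge k'U^q
\]
for some $k'>0$. This proves the first estimate. It also shows that $|\dot y|\le-U'/\sqrt{k'U^q}$ while $U>0$. Hence $\int_t^\infty|\dot y|\le C\,U(t)^{1-q/2}$, which proves the second.
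\end{proof}

\section{Conclusions}\label{sec:concl}

Uniform exponential convergence of the discounted optimal trajectories is decided by a single comparison between the objective and its Agmon distance. This answers the two questions on minimal assumptions raised in \cite{HKK}. The worst-case exponent is the smaller root of \eqref{root}. Near $\eta=0$ it drops by an amount of order $\sqrt\eta$, and it stays positive up to $\eta=K/\lambda-1$.

Two points are not settled here. The spiral needs two dimensions, so the exact exponent for $n=1$ and $c_1<c_2$ is not determined. Also, we have shown that decay of the distance alone forces \ref{H} only under a quadratic upper bound on $f$ (Remark \ref{rem:dist}). For general objectives, Theorem \ref{thm:equiv} uses the length of the path instead.

\appendix

\section{Proof of Proposition \ref{prop:basic}}\label{app}

Part (i) is standard. Parts (ii) and (iii) are the Euclidean form of results in \cite[Section 4]{RSSS}.

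\begin{proof}
(i) The constant trajectory gives $\lambda u_\lambda\le f$. A minimizing sequence is bounded in $H^1(0,T)$ for every $T$. A subsequence therefore converges locally uniformly and weakly in $H^1_{\rm loc}$, and the limit is optimal by weak lower semicontinuity and Fatou's lemma. Its tails are optimal, since replacing a tail by a cheaper one would lower the total cost. A trajectory has zero cost exactly when it rests at a point of $\M$, so $\{u_\lambda=0\}=\M$.

Given a rectifiable curve $\xi$ from $x$ to $\M$ and $\zeta>0$, traverse $\xi$ with speed $\sqrt{2f+\zeta}$ and then stop. During the motion the running cost is at most $|\dot y|^2$, so the total cost is at most $\int_\xi\sqrt{2f+\zeta}\dd s$. Letting $\zeta\to0$ gives $u_\lambda\le v$.

(ii) Travel from $z$ to $z'$ along the segment with constant speed $s>0$, which takes time $h=|z-z'|/s$, and then continue optimally. This gives
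\[
u_\lambda(z)-u_\lambda(z')\le h\Big(\frac{s^2}2+\max_{[z,z']}f\Big)-(1-e^{-\lambda h})\,u_\lambda(z').
\]
Taking $s=1$ and using $u_\lambda\ge0$ shows that $u_\lambda$ is locally Lipschitz. Now divide by $|z-z'|$ and let $z,z'\to x$. By symmetry in $z$ and $z'$, the upper limit of $|u_\lambda(z)-u_\lambda(z')|/|z-z'|$ is at most $s/2+g(x)^2/(2s)$. The infimum of this expression over $s>0$ is $g(x)$.

(iii) The formula for $J'$ follows from the definition of $J$, and the bound on $U'$ follows from (ii). If $y$ is optimal, then $J=U$, so for a.a.\ $t$
\[
\tfrac12g(y)^2+\tfrac12|\dot y|^2=-U'\le g(y)\,|\dot y| .
\]
This forces $|\dot y|=g(y)$, and \eqref{energy} follows.
\end{proof}

\end{document}
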